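# Streaming Canonical Correlation Analysis with a Square-Root Burn-in

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many samples a one-pass algorithm with $O(d)$ memory needs to learn the top pair of canonical directions in dimension $d$. Let $\Delta$ be the gap between the two largest canonical correlations $\rho_1,\rho_2$, and let $1/\gamma$ bound the condition numbers of the auto-covariances. Gao, Garber, Srebro, Wang and Wang (2019) reach alignment error $\epsilon$ with $\tilde O\big(\frac{d}{\epsilon\Delta^2}+\frac{d}{(\gamma\Delta)^2}\big)$ samples, given an accurate estimate of $\rho_1$. We show that
$$\tilde O\left(\frac{(1-\rho_1)(1-\rho_2)\,d}{\epsilon\Delta^2}+\frac{d}{\sqrt{\gamma\Delta}}\right)$$
samples suffice, from a random start, without that estimate, and under a fourth-moment condition. The power of $1/(\gamma\Delta)$ drops from $2$ to $1/2$, and the first term is minimax optimal for every pair of correlations. For bounded inputs we determine the sample complexity up to logarithmic factors: it is $\frac{1-\rho_1}{\gamma\epsilon\Delta^2}+\frac1{\gamma\Delta}$.

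## 1. Introduction

Consider centered random vectors $x\in\mathbb R^{d_x}$ and $y\in\mathbb R^{d_y}$, and put $d=d_x+d_y$. Write $E_{xx}=\mathbb E[xx^\top]$, $E_{yy}=\mathbb E[yy^\top]$ and $E_{xy}=\mathbb E[xy^\top]$. Canonical correlation analysis (CCA) is the problem
$$\max_{u,v}\ u^\top E_{xy}v\qquad\text{s.t.}\qquad u^\top E_{xx}u=v^\top E_{yy}v=1 .$$
Let $1\ge\rho_1\ge\rho_2\ge\cdots$ be the singular values of $\mathbf T=E_{xx}^{-1/2}E_{xy}E_{yy}^{-1/2}$, padded with zeros. The maximum is $\rho_1$, and we denote a maximizer by $w^*=(u^*,v^*)$.

A streaming algorithm sees independent copies of $(x,y)$ once each and stores $O(d)$ real numbers. Gao et al. (2019, Section 5) proved that streaming shift-and-invert attains alignment error $\epsilon$ with
$$O\left(\frac d{\epsilon\Delta^2}+\frac d{\gamma^2\Delta^2}\log^2\frac1\epsilon\right)\qquad\text{or}\qquad O\left(\frac1{\gamma^2\epsilon\Delta^2}\right)\tag{1}$$
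samples. The first bound is for sub-Gaussian and regular polynomial-tail inputs, and the second is for bounded inputs. Their algorithm must be given a number $\lambda=\rho_1+c\Delta$ with $c\in(0,1)$.

We call the part of such a bound that is only logarithmic in $1/\epsilon$ the *burn-in*. In the first bound of (1), it dominates as soon as $1/\gamma$ exceeds $1/\sqrt\epsilon$. Moderate ill-conditioning is therefore enough to lose the statistical rate.

**Our contributions.** The main result is Theorem 7. It improves (1) in the following ways.

- First, the term $d/(\gamma\Delta)^2$ becomes $d/\sqrt{\gamma\Delta}$. Up to logarithms, the rate $d/(\epsilon\Delta^2)$ now holds for condition numbers as large as $1/(\epsilon^2\Delta^3)$.
- Second, the leading term gains the factor $(1-\rho_1)(1-\rho_2)$, and no term of order $d/\Delta^2$ remains without it. For example, if $1-\rho_1=O(\Delta)$, then $\tilde O(d/\epsilon+d/\sqrt{\gamma\Delta})$ samples suffice.
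- Third, for bounded inputs we obtain $\tilde O\big(\frac{1-\rho_1}{\gamma\epsilon\Delta^2}+\frac1{\gamma\Delta}\big)$, and we prove that both terms are necessary for every estimator.
- Fourth, the bounds include the cost of a random start and of locating $\rho_1$. Gao et al. left the streaming analysis of the latter open.

We do not prove that the term $d/\sqrt{\gamma\Delta}$ is necessary with $O(d)$ memory. We do show that lowering either of its exponents would beat accelerated SGD on noiseless linear regression.

**Notation.** For positive semidefinite (PSD) $M$, we write $\|w\|_M^2=w^\top Mw$. A norm without a subscript is Euclidean. The letters $C,c$ denote positive universal constants, and $\tilde O$ omits logarithmic factors. The Chebyshev polynomials of the first and second kind are $T_j$ and $U_j$. Numerical constants are not optimized.

## 2. Problem setup

**Assumptions.** The algorithm is given numbers $\gamma,\Delta>0$ with the following properties.

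1. **Conditioning:** the eigenvalues of $E_{xx}$ and $E_{yy}$ lie in $[\gamma,1]$.
2. **Gap:** $\rho_1-\rho_2\ge\Delta$.

We write $\ell=1-\rho_1$, which is unknown to the algorithm. Always $\ell+\Delta\le1$. When $\Delta$ is the exact gap, $\ell(\ell+\Delta)=(1-\rho_1)(1-\rho_2)$.

**Distribution classes.** Let $z=(x,-y)\in\mathbb R^d$. We treat two classes.

- **(Fourth-moment)** For a known $\kappa\ge1$ and all $q$, we have $\mathbb E(q^\top z)^4\le\kappa\,(\mathbb E(q^\top z)^2)^2$. The sub-Gaussian and regular polynomial-tail classes of Gao et al. satisfy this with constant $\kappa$; see their Appendix A.
- **(Bounded)** Almost surely $\|x\|,\|y\|\le1$. For this class we read $\kappa=1$ inside logarithms.

**Measure of error.** For $w=(u,v)$ we use the alignment of Gao et al.,
$$\operatorname{align}(w)=\frac12\left|\frac{u^\top E_{xx}u^*}{\|u\|_{E_{xx}}}+\frac{v^\top E_{yy}v^*}{\|v\|_{E_{yy}}}\right| .$$
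The absolute value is needed because $-w^*$ is also a maximizer.

**A positive semidefinite formulation.** One sample defines the PSD matrices
$$\hat L=zz^\top,\qquad \hat B=\operatorname{diag}(xx^\top,yy^\top),$$
with means $L$ and $B$. Note that $\|w\|_L^2=\mathbb E(u^\top x-v^\top y)^2$ and
$$B^{-1/2}LB^{-1/2}=I-\begin{bmatrix}0&\mathbf T\\ \mathbf T^\top&0\end{bmatrix}.$$
Hence the generalized eigenvalues $\ell_1\le\dots\le\ell_d$ of $(L,B)$ satisfy $\ell_1=\ell$, $\ell_2\ge\ell+\Delta$ and $\ell_d\le2$. The first eigenvector is $w^*$.

For a shift $s\in(0,1]$, define
$$\hat Q=\hat L+s\hat B,\qquad Q=L+sB,\qquad H=Q^{-1}L,\qquad\mu=s\gamma .$$
Then $L\preceq Q$ and $\mu I\preceq Q\preceq3I$. A $B$-orthogonal basis of generalized eigenvectors is also orthogonal for $L$ and for $Q$. It diagonalizes $H$, with eigenvalues $h_i=\ell_i/(\ell_i+s)\in[0,1)$.

Let $\tan_M(w)$ be the tangent of the angle between the lines through $w$ and $w^*$, in the inner product given by $M$.

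**Lemma 1 (From angles to alignment).** We have $\tan_B(w)\le\tan_Q(w)$. If $\tan_B^2(w)<1/2$, then $\operatorname{align}(w)\ge1-\tan_B^2(w)$.

The two classes enter the proof of the main theorem only through the next lemma.

**Lemma 2 (Moment property).** Set $(R,D)=(2\kappa d,\kappa d)$ for the fourth-moment class and $(R,D)=(4,4/\mu)$ for the bounded class. If $\hat A\in\{\hat L,\hat Q\}$ has mean $A$, then for all $w$,
$$\mathbb E\|\hat Aw\|^2\le R\|w\|_A^2,\qquad\mathbb E\|\hat Aw\|_{Q^{-1}}^2\le D\|w\|_A^2 .$$

The proofs are collected in the appendices.

## 3. Chebyshev iterations on a stream

In our notation, shift-and-invert solves linear systems in $L+(\lambda-1)B$. For $\lambda<1$, the samples of this matrix can be indefinite, and their noise need not be small in the directions where their mean is small. We use a positive shift, so that Lemma 2 holds and each system can be solved at an accelerated rate. A Chebyshev polynomial then supplies the remaining separation between eigenvalues.

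Eventually we take $s$ of order $\ell+\Delta$. For the fourth-moment class, each solve then has a burn-in of about $d/\sqrt{s\gamma}$ samples, and the polynomial has degree about $\sqrt{s/\Delta}$. The product is $d/\sqrt{\gamma\Delta}$.

**Roadmap for this section.** Lemma 3 gives a randomized multiplication by $H$ whose bias bound is much smaller than its error bound. Lemma 4 uses this to control a Chebyshev recurrence built from such multiplications.

### 3.1 Solving the least squares by accelerated SGD

The vector $Hw$ minimizes $\frac12p^\top Qp-p^\top Lw$. Given $s$, set
$$\theta=\frac16\sqrt{\frac\mu{RD}},\qquad a=\frac1{6R},\qquad b=\frac\theta\mu,\qquad n_*=\Big\lceil\frac6\theta\log\frac1\theta\Big\rceil .$$

> **Algorithm 1: $\mathrm{Solve}(w;s,n)$.** Start from $p_0=q_0=0$. For $t=0,\dots,2n-1$, take a fresh sample and compute
> $$\tilde p_t=\frac{p_t+\theta q_t}{1+\theta},\qquad\tilde q_t=\frac{q_t+\theta p_t}{1+\theta},\qquad g_t=\hat Q_t\tilde p_t-\hat L_tw,$$
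> $$p_{t+1}=\tilde p_t-ag_t,\qquad q_{t+1}=\tilde q_t-bg_t .$$
> Return $\frac1n\sum_{t=n}^{2n-1}\tilde p_t$.

Each step takes $O(d)$ time. The output is linear in $w$, so it equals $\hat Hw$ for a random matrix $\hat H$ that does not depend on $w$.

**Lemma 3 (Bias and error of one solve).** If $n\ge n_*$, then for every fixed $w$,
$$\|\mathbb E\hat Hw-Hw\|_Q\le\frac{\|w\|_L}n,\qquad\big(\mathbb E\|\hat Hw-Hw\|_Q^2\big)^{1/2}\le17\sqrt{\frac Dn}\,\|w\|_L .$$

Algorithm 1 is a form of the tail-averaged accelerated SGD of Jain et al. (2018), and the potential function in our proof is theirs; see also Even et al. (2021). We handle the average by telescoping, in the manner of Polyak and Juditsky (1992). We give a full proof because we need the separate bias bound and the scaling with $\|w\|_L$.

### 3.2 Stability of the inexact recurrence

Fix a threshold $\tau\in[0,1/2]$ and let $X=(1+\tau)I-H$. Its eigenvalues lie in $(0,3/2]$, and they exceed $1$ exactly when $h_i<\tau$. Thus $T_m(X)$ amplifies only the eigenvectors below the threshold.

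We define $\mathrm{Filter}(w;s,\tau,m,n)$ to be the vector $f_m$ given by
$$f_0=w,\qquad f_1=\hat X_0f_0,\qquad f_{j+1}=2\hat X_jf_j-f_{j-1}.$$
Here $\hat X_jf=(1+\tau)f-\mathrm{Solve}(f;s,n)$, with fresh samples for each $j$. The filter uses $2mn$ samples. Its output is $\hat Fw$ for a random matrix $\hat F$ that does not depend on $w$.

**Lemma 4 (Error of the filter).** Let $\phi\in(0,1]$ satisfy $\cosh\phi\ge1+\tau-h_1$. Suppose that $n\ge n_*$ and
$$\sigma:=36\sqrt{\frac{Dm}{n\phi^2}}\le1 .$$
Then for every fixed $w$,
$$\mathbb E\|\hat Fw-T_m(X)w\|_Q^2\le\sigma^2e^{2m\phi}\|w\|_L^2 .$$

The bias bound is what lets the errors of the $m$ solves add in mean square. Adding their norms would cost another factor $m$ in $n$, and the optimal statistical rate would be lost.

## 4. Streaming CCA from a random start

**Roadmap for this section.** We locate $\rho_1$ by bisection (Proposition 5). We then apply a sequence of filters to a Gaussian vector (Lemma 6). Theorem 7 combines the two stages.

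### 4.1 Locating the canonical correlation

Whether a filter makes a random vector grow tells us on which side of the threshold $h_1$ lies. The next algorithm uses this test to shrink an interval $[\alpha,\alpha+\omega]$ around $\ell$. The quantities $\mu,D,n_*$ always refer to the current shift.

> **Algorithm 2: Bisection to accuracy $\omega_0\in(0,1)$.** Start with $\alpha=0$ and $\omega=1$. While $\omega>\omega_0$:
>
> 1. Set $s=\alpha+\omega$, $\ \tau=\frac{\alpha+2\omega/3}{\alpha+2\omega/3+s}$, $\ \psi=\frac17\sqrt{\omega/s}$, $\ \delta=\frac1{400}\sqrt{\omega_0/\omega}$, and
> $$m=\Big\lceil\frac1\psi\log\frac{22d}{\delta^2\mu}\Big\rceil,\qquad n=n_*+\Big\lceil\frac{144^2Dm}{\psi^2\delta}\Big\rceil .$$
> 2. Draw $w_0\sim\mathcal N(0,I)$. If $\|\mathrm{Filter}(w_0;s,\tau,m,n)\|\le3e^{m\psi}\sqrt{d/(\delta\mu)}$, replace $\alpha$ by $\alpha+\omega/3$.
> 3. Replace $\omega$ by $2\omega/3$.
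>
> Return $\alpha$.

**Proposition 5 (Streaming estimate of the canonical correlation).** Let $\Lambda_0=\log\frac{2\kappa d}{\gamma\omega_0}$. With probability at least $0.95$, Algorithm 2 returns $\alpha\ge0$ with $\alpha\le\ell\le\alpha+\omega_0$, and the number of samples it uses is
$$O\left(\kappa d\Big(\frac{\ell^2}{\omega_0^2}+\frac1{\sqrt{\gamma\omega_0}}\Big)\Lambda_0^2\right)\qquad\text{for the fourth-moment class,}$$
$$O\left(\frac1\gamma\Big(\frac\ell{\omega_0^2}+\frac1{\omega_0}\Big)\Lambda_0^2\right)\qquad\text{for the bounded class.}$$
The gap assumption is not needed here.

### 4.2 Learning the canonical directions

We run Algorithm 2 with $\omega_0=\Delta/2$ and pass its output to the second stage. Below, $N$ is the total length of the stream.

> **Algorithm 3: Directions.** Set
> $$s=\alpha+\Delta,\qquad\psi=\tfrac13\sqrt{\Delta/s},\qquad m=\lceil4/\psi\rceil,\qquad K=\Big\lceil\log_6\Big(5000\sqrt{d/(\gamma\Delta\epsilon)}\Big)\Big\rceil .$$
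> Draw $w_0\sim\mathcal N(0,I)$. For $k=1,\dots,K$, let $w_k=\mathrm{Filter}(w_{k-1};s,\tfrac12,m,n_k)$, where
> $$n_k=n_*+\Big\lceil\frac{10^9KDm}{\psi^2}\Big\rceil+\Big\lfloor\frac{2^{k-K}N}{8m}\Big\rfloor .$$
> Return $w_K$.

**Lemma 6 (Global convergence).** Suppose that $0\le\alpha\le\ell\le\alpha+\Delta/2$. With probability at least $0.96$,
$$\tan_Q(w_K)\le C\sqrt{\frac{Ds\ell}{N\Delta^2}}+\frac{\sqrt\epsilon}3 .$$

The noise of one filter may be much larger than the initial component along $w^*$, so we do not track that component step by step. We instead compare the run with a second run that starts at $w^*$ and sees the same samples. The second run stays close to $w^*$, and linearity forces the directions of the two runs together. Treating the whole algorithm as one random matrix applied to a Gaussian vector follows the analysis of streaming PCA by Jain et al. (2016).

### 4.3 Total sample complexity

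**Theorem 7 (Sample complexity of streaming CCA).** Let $\epsilon\in(0,1)$, $\ell=1-\rho_1$ and $\Lambda=\log\frac{2\kappa d}{\gamma\Delta\epsilon}$. Suppose that Assumptions 1 and 2 hold, and that
$$N\ge C\kappa d\left[\frac{\ell(\ell+\Delta)}{\epsilon\Delta^2}+\Big(\frac{\ell^2}{\Delta^2}+\frac1{\sqrt{\gamma\Delta}}\Big)\Lambda^2\right]\qquad\text{for the fourth-moment class,}$$
$$N\ge\frac C\gamma\left[\frac\ell{\epsilon\Delta^2}+\Big(\frac\ell{\Delta^2}+\frac1\Delta\Big)\Lambda^2\right]\qquad\text{for the bounded class.}$$
Run Algorithm 2 with $\omega_0=\Delta/2$, followed by Algorithm 3. With probability at least $0.9$, the procedure reads at most $N$ samples and returns $w$ with
$$\tan_B^2(w)\le4\epsilon/9\qquad\text{and}\qquad\operatorname{align}(w)\ge1-\epsilon .$$
It makes one pass, stores $O(d)$ numbers, and spends $O(d)$ time per sample.

The term in $1/\epsilon$ carries no logarithm. When $\rho_1=1$, the whole bound is polylogarithmic in $1/\epsilon$. The usual selection among independent runs (see Hsu and Sabato, 2016) raises the confidence.

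**Corollary 8 (High probability).** Let $\delta\in(0,1/2)$ and $J=\lceil\log(1/\delta)\rceil$. Alignment $1-\epsilon$ can be achieved with probability $1-\delta$ in one pass, with $O(J)$ times the samples of Theorem 7 and $O(dJ+J^2)$ memory.

**Comparison to Gao et al. (2019).** Up to logarithmic factors, Theorem 7 is never worse than (1). Our logarithm contains $d/(\gamma\Delta)$ as well as $1/\epsilon$. On the other hand, (1) counts neither the search for $\lambda$ nor the initial phase, which their proof bounds in terms of the inverse squared alignment of the starting vector.

**Comparison to other stochastic algorithms.** Gen-Oja (Bhatia et al., 2018) converges from a random start without an estimate of $\rho_1$. Its guarantee for bounded inputs is $\tilde O(d^2/(\epsilon\Delta^2))$ samples, times a polynomial in the conditioning parameters. Li and Jordan (2021) obtain $\tilde O(d/\epsilon)$ from a warm start, with the other parameters treated as constants. The methods of Arora et al. (2017) and Meng et al. (2021) handle several canonical pairs, but take at least order $d^2$ time per iteration.

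**Comparison to accelerated eigenvector methods.** Square-root dependence on both the gap and the condition number is known for the running time of CCA on a stored data set (Allen-Zhu and Li, 2017). Mai and Johansson (2019) combine momentum with inexact solves in that setting. With stored data, a very accurate solve costs only an extra logarithm, whereas on a stream the cost is polynomial in the accuracy. De Sa et al. (2017) analyze a Chebyshev-type recurrence for PCA with unbiased mini-batches, and Lemma 4 builds on their idea. In CCA, a mini-batch does not provide an unbiased estimate of the whitened matrix. Lemma 3 fills this role.

## 5. Lower bounds

The following bounds hold without any restriction on time or memory.

**Theorem 9 (Statistical lower bounds).** Fix $0\le\rho_2<\rho_1\le1$, let $\Delta=\rho_1-\rho_2$, and let $\epsilon\le1/100$. Suppose that an estimator based on $N$ samples has alignment at least $1-\epsilon$ with probability at least $0.9$, for every distribution in a class that has these two leading correlations and satisfies Assumption 1.

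1. For Gaussian inputs with $d_x=d_y\ge C$,
$$N\ge c\,\frac{d\,\ell(\ell+\Delta)}{\epsilon\Delta^2}.$$
2. For bounded inputs with $d_x,d_y\ge2$ and $\gamma d\le1$,
$$N\ge\frac c\gamma\left(\frac\ell{\epsilon\Delta^2}+\frac1\Delta\right).$$

Part 1 is the bound of Ma and Li (2020), who state it for the expected loss. We include a short proof of the version in probability. Part 2 shows that Theorem 7 is optimal for bounded inputs, up to the factor $\Lambda^2$ in its burn-in. The condition $\gamma d\le1$ is mild, since every bounded distribution has $\gamma d\le2$.

The remaining term, $d/\sqrt{\gamma\Delta}$, is tied to streaming regression.

**Proposition 10 (Reduction from noiseless regression).** Let $\gamma,\Delta\le1/2$ and $\epsilon\le1/100$. Consider samples $(\xi,\xi^\top\beta)$, where $\beta\in\mathbb R^p$ is a unit vector, $\xi\sim\mathcal N(0,\Sigma)$, and $24\gamma\Delta I\preceq\Sigma\preceq I$. Each such sample can be converted, with $O(p)$ time and memory, into one sample of a Gaussian CCA problem. This problem has $d=2p+2$ and $\rho_1=1$, and it satisfies Assumptions 1 and 2. Any solution with alignment at least $1-\epsilon$ gives $\hat\beta$ with $\|\hat\beta-\beta\|^2=O(\epsilon)$.

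Suppose that some $O(d)$-memory algorithm needed only $\tilde O(d\gamma^{-c_1}\Delta^{-c_2})$ samples when $\rho_1=1$. Fixing either $\gamma$ or $\Delta$ at $1/2$, we could then solve regression with condition number $\chi$ from $\tilde O(d\chi^{\min(c_1,c_2)})$ samples. An exponent below $1/2$ would therefore beat the $\tilde O(d\sqrt\chi)$ bound of Jain et al. (2018).

**Table 1.** Guarantees for Gaussian inputs, without constants and logarithms. ERM denotes the exact solution of the empirical problem. The first row ignores an error term that is exponentially small in $\min(d_x,d_y)$.

| Method | Samples | Time per sample | Memory |
|---|---|---|---|
| ERM (Ma and Li, 2020) | $\frac{\ell(\ell+\Delta)d}{\epsilon\Delta^2}+\frac d{\sqrt\epsilon\,\Delta^2}$ | $d^2$ | $d^2$ |
| Streaming shift-and-invert, given $\lambda$ (Gao et al., 2019) | $\frac d{\epsilon\Delta^2}+\frac d{(\gamma\Delta)^2}$ | $d$ | $d$ |
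| Theorem 7 | $\frac{\ell(\ell+\Delta)d}{\epsilon\Delta^2}+\frac d{\sqrt{\gamma\Delta}}$ | $d$ | $d$ |

## 6. Conclusion

One pass and linear memory suffice to learn the top canonical pair at the minimax rate, up to logarithms, with an additive cost of $\tilde O(d/\sqrt{\gamma\Delta})$ samples. For bounded inputs, the memory restriction costs at most logarithmic factors. We have not treated several canonical pairs, and we have not proved an unconditional memory–sample lower bound for the additive term.

## Appendix A. An auxiliary lemma

Throughout the appendices, let $\bar w=w^*/\|w^*\|_Q$, $\pi(w)=\bar w^\top Qw$ and $w^\perp=w-\pi(w)\bar w$. Note that $\|\bar w\|_L^2=h_1$.

**Lemma 11 (Random start).** Let $w_0\sim\mathcal N(0,I)$ be independent of a random matrix $P$. Each of the following holds with probability at least $1-\delta$:
$$\|w_0\|_Q\le\sqrt{2d/\delta},\qquad|\pi(Pw_0)|\ge\delta\sqrt\mu\,|\pi(P\bar w)| .$$

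*Proof.* The first claim is Markov's inequality, since $\operatorname{tr}Q=(1+s)\operatorname{tr}B\le2d$.

Given $P$, the variable $\pi(Pw_0)$ is a centered Gaussian with standard deviation
$$\|P^\top Q\bar w\|\ge\frac{|\pi(P\bar w)|}{\|\bar w\|}\ge\sqrt\mu\,|\pi(P\bar w)| .$$
A standard Gaussian lies in $(-\delta,\delta)$ with probability at most $\delta$. ∎

## Appendix B. Proofs for Section 2

### B.1 Proof of Lemma 1

If $\pi(w)=0$, both tangents are infinite. Otherwise rescale so that $w=w^*+q$, with $q=(q_x,q_y)$ in the span of the other eigenvectors. Then
$$\|q\|_Q^2\ge(\ell+s)\|q\|_B^2,\qquad\|w^*\|_Q^2=(\ell+s)\|w^*\|_B^2,$$
which gives the first claim.

Since $\|w^*\|_B^2=2$, we have $\|q_x\|_{E_{xx}}^2+\|q_y\|_{E_{yy}}^2=2\tan_B^2(w)<1$. Adding a vector of length $t<1$ to a unit vector leaves a cosine of at least $\sqrt{1-t^2}\ge1-t^2$ with it. Apply this in each view and average. ∎

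### B.2 Proof of Lemma 2

For any PSD matrix $M$,
$$\|\hat Aw\|_M^2\le\operatorname{tr}(M\hat A)\cdot w^\top\hat Aw .$$
We use $M=I$ and $M=Q^{-1}$. For the bounded class, $\operatorname{tr}\hat A\le4$ and $Q^{-1}\preceq I/\mu$ give both claims.

For the fourth-moment class, each of the two factors is a sum of squares of linear functions of $z$. By Minkowski's inequality, any such sum $S$ satisfies $\mathbb ES^2\le\kappa(\mathbb ES)^2$. Cauchy–Schwarz therefore gives
$$\mathbb E\|\hat Aw\|_M^2\le\kappa\operatorname{tr}(MA)\|w\|_A^2 .$$
Finally, $A\preceq Q$ implies $\operatorname{tr}A\le2d$ and $\operatorname{tr}(Q^{-1}A)\le d$. ∎

## Appendix C. Proofs for Section 3

### C.1 Proof of Lemma 3

Put $W=\|w\|_L^2$. Since $L\preceq Q$, we have $\|Hw\|_Q^2\le W$. The parameters satisfy
$$\theta\le\tfrac16,\qquad D\ge1,\qquad\mu b^2=\frac{\theta^2}\mu=\frac a{6D},\qquad n\ge\frac1\theta .$$

Subtract $Hw$ from each of $p_t,q_t,\tilde p_t,\tilde q_t$, and keep the same names. The updates keep their form, with $p_0=q_0=-Hw$ and
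$$g_t=\hat Q_t\tilde p_t+\hat Q_tHw-\hat L_tw .$$
Write $\mathbb E_t$ for expectation given the past. Then $\mathbb E_tg_t=Q\tilde p_t$, and Lemma 2 gives
$$\mathbb E_t\|g_t\|^2\le3R\big(\|\tilde p_t\|_Q^2+2W\big),\qquad\mathbb E_t\|g_t\|_{Q^{-1}}^2\le3D\big(\|\tilde p_t\|_Q^2+2W\big).\tag{2}$$

**One step.** Let $\Phi_t=\|p_t\|^2+\mu\|q_t\|_{Q^{-1}}^2$. Expand the squares, and use (2) together with $3Ra^2+3D\mu b^2=a$. This gives
$$\mathbb E_t\Phi_{t+1}\le\|\tilde p_t\|^2-2\theta\,\tilde q_t^\top\tilde p_t+\mu\|\tilde q_t\|_{Q^{-1}}^2-a\|\tilde p_t\|_Q^2+2aW .$$
The definitions imply $\tilde p_t=(1-\theta)p_t+\theta\tilde q_t$ and $\tilde q_t=(1-\theta)q_t+\theta\tilde p_t$. By the first identity,
$$\|\tilde p_t\|^2-2\theta\,\tilde q_t^\top\tilde p_t=2(1-\theta)p_t^\top\tilde p_t-\|\tilde p_t\|^2\le(1-\theta)\|p_t\|^2-\theta\|\tilde p_t\|^2 .$$
By the second identity, convexity and $\mu Q^{-1}\preceq I$,
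$$\mu\|\tilde q_t\|_{Q^{-1}}^2\le(1-\theta)\mu\|q_t\|_{Q^{-1}}^2+\theta\|\tilde p_t\|^2 .$$
Hence
$$\mathbb E_t\Phi_{t+1}\le(1-\theta)\Phi_t-a\|\tilde p_t\|_Q^2+2aW.\tag{3}$$

Initially $\Phi_0\le2W/\mu\le aW/\theta^2$. Also $e^{-\theta n}\le\theta^6$. Iterating (3), and then summing it over $n\le t<2n$, we get
$$\mathbb E\Phi_t\le\frac{3aW}\theta\quad(t\ge n),\qquad\sum_{t=n}^{2n-1}\mathbb E\|\tilde p_t\|_Q^2\le\frac{3W}\theta+2nW\le5nW.\tag{4}$$

**Mean squared error.** All sums below run over $n\le t<2n$. We have
$$nQ(\hat Hw-Hw)=\sum g_t-\sum(g_t-Q\tilde p_t).$$
Because $\tilde p_t+\tilde q_t=p_t+q_t$, the first sum telescopes to $(p_n+q_n-p_{2n}-q_{2n})/(a+b)$. Moreover $\|p_t+q_t\|_{Q^{-1}}^2\le2\Phi_t/\mu$. So (4) yields
$$\mathbb E\Big\|\sum g_t\Big\|_{Q^{-1}}^2\le\frac{4(\mathbb E\Phi_n+\mathbb E\Phi_{2n})}{\mu b^2}\le\frac{144DW}\theta\le144DnW .$$
The second sum consists of martingale differences. By (2) and (4), its mean squared $Q^{-1}$-norm is at most $21DnW$. Since $12+\sqrt{21}\le17$, the error bound follows.

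**Bias.** The means of the iterates follow the deterministic recursion with $g_t=Q\,\mathbb E\tilde p_t$. By Lemma 2 and Jensen's inequality, this recursion satisfies (2) without the terms $2W$. It therefore satisfies (3) without the term $2aW$. Consequently
$$\|\mathbb E\hat Hw-Hw\|_Q^2\le\frac1n\sum\|\mathbb E\tilde p_t\|_Q^2\le\frac{e^{-\theta n}\Phi_0}{an}\le\frac{\theta n\,e^{-\theta n}}{\theta^3}\cdot\frac W{n^2}\le\frac W{n^2}.$$
The last step uses $\theta n\,e^{-\theta n}\le e^{-\theta n/2}\le\theta^3$. ∎

### C.2 Proof of Lemma 4

Let $\xi_j=(\hat X_j-X)f_j$ and $\varepsilon_j=f_j-T_j(X)w$. Then $\varepsilon_0=0$, $\varepsilon_1=\xi_0$ and $\varepsilon_{j+1}=2X\varepsilon_j-\varepsilon_{j-1}+2\xi_j$. Solving this recurrence gives
$$\varepsilon_k=U_{k-1}(X)\xi_0+2\sum_{j=1}^{k-1}U_{k-1-j}(X)\xi_j.\tag{5}$$

The spectrum of $X$ lies in $[0,\cosh\phi]$. On this interval,
$$|T_j|\le e^{j\phi},\qquad|U_{j-1}|\le\frac{\sinh j\phi}{\sinh\phi}\le\frac{e^{j\phi}}{2\phi}.$$
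The eigenbasis is orthogonal for both $Q$ and $L$. Hence the matrix multiplying $\xi_j$ in (5) has $Q$-operator norm at most $e^{(k-j)\phi}/\phi$, and $\|T_j(X)w\|_L\le e^{j\phi}\|w\|_L$.

We prove by induction on $k\le m$ that $\mathbb E\|\varepsilon_k\|_Q^2\le\sigma^2e^{2k\phi}\|w\|_L^2$. Assume this for all $j<k$. Since $\sigma\le1$ and $\|\cdot\|_L\le\|\cdot\|_Q$,
$$\big(\mathbb E\|f_j\|_L^2\big)^{1/2}\le2e^{j\phi}\|w\|_L\qquad(j<k).$$

The samples defining $\hat X_j$ are independent of $f_0,\dots,f_j$, so Lemma 3 applies conditionally. Split each $\xi_j$ into its conditional mean and a martingale difference. In (5), use orthogonality for the martingale differences and the triangle inequality for the means. This gives
$$\big(\mathbb E\|\varepsilon_k\|_Q^2\big)^{1/2}\le\frac{2e^{k\phi}\|w\|_L}\phi\left(17\sqrt{\frac{Dm}n}+\frac mn\right).$$
The hypothesis $\sigma\le1$ implies $m/n\le1$, so $m/n\le\sqrt{Dm/n}$. The right side is therefore at most $\sigma e^{k\phi}\|w\|_L$. ∎

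## Appendix D. Proofs for Section 4

We use twice that $\cosh t\le1+t^2$ on $[0,1]$ and that $\cosh1>3/2$.

### D.1 Proof of Proposition 5

Consider a round that starts with $\ell\in[\alpha,\alpha+\omega]\subseteq[0,1]$. If $\ell$ lies in the middle third, both outcomes keep it in the interval. For the other two cases, note that the choice of $n$ gives $\sigma^2\le\delta/16$ in Lemma 4 whenever $\phi\ge\psi$.

**Upper third.** If $\ell\ge\alpha+2\omega/3$, then $h_1\ge\tau$, so $T_m(X)$ has $Q$-operator norm at most $1$. Apply Lemma 4 with $\phi=\psi$, Markov's inequality, and Lemma 11. With probability at least $1-2\delta$,
$$\|\hat Fw_0\|\le\frac{\|\hat Fw_0\|_Q}{\sqrt\mu}\le\frac{2e^{m\psi}\|w_0\|_Q}{\sqrt\mu}\le3e^{m\psi}\sqrt{\frac d{\delta\mu}} .$$
The algorithm then discards the lower third, which is correct.

**Lower third.** Suppose $\ell\le\alpha+\omega/3$. The map $t\mapsto t/(t+s)$ has derivative at least $1/(4s)$ on $[0,s]$. Thus $\tau-h_1\ge\omega/(12s)\ge4\psi^2$.

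Define $\phi>0$ by $\cosh\phi=1+\tau-h_1$. Then $2\psi\le\phi\le1$ and $T_m(X)\bar w=\cosh(m\phi)\bar w$. By Lemma 4 and Markov's inequality, with probability at least $1-\delta$,
$$\pi(\hat F\bar w)\ge\cosh(m\phi)-\tfrac14e^{m\phi}\ge\tfrac14e^{2m\psi}.$$
Now use Lemma 11 and $Q\preceq3I$. With total probability at least $1-2\delta$,
$$\|\hat Fw_0\|\ge\frac{\delta\sqrt\mu\,e^{2m\psi}}7>3e^{m\psi}\sqrt{\frac d{\delta\mu}},$$
where the last inequality follows from $e^{m\psi}\ge22d/(\delta^2\mu)$. The algorithm discards the upper third, which is again correct.

The widths decrease geometrically and exceed $\omega_0$. So the total failure probability is at most
$$\sum2\delta\le\frac2{400}\cdot\frac1{1-\sqrt{2/3}}<0.05 .$$

**Number of samples.** As long as no round has failed, $\omega\le s\le\ell+\omega$. We have $m=O(\Lambda_0\sqrt{s/\omega})$ and $n_*=O(\Lambda_0/\theta)$. One round therefore uses
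$$2mn=O\left(\Lambda_0^2\Big(\frac1\theta\sqrt{\frac s\omega}+\frac{Ds^2}{\omega^2}\sqrt{\frac\omega{\omega_0}}\Big)\right)\tag{6}$$
samples.

For the fourth-moment class, $1/\theta=O(\kappa d/\sqrt{s\gamma})$ and $D=\kappa d$. The inner expression in (6) is at most a constant times
$$\kappa d\left(\frac1{\sqrt{\gamma\omega}}+\frac{\ell^2}{\omega^{3/2}\omega_0^{1/2}}+\sqrt{\frac\omega{\omega_0}}\right).$$
For the bounded class, $1/\theta$ and $D$ are $O(1/(s\gamma))$. The inner expression is at most a constant times
$$\frac1\gamma\left(\frac1\omega+\frac\ell{\omega^{3/2}\omega_0^{1/2}}+\frac1{\sqrt{\omega\omega_0}}\right).$$
Each term forms a geometric series over the widths $\omega\in(\omega_0,1]$. Summing them, and using $\gamma\le1$, gives the stated bounds. ∎

### D.2 Proof of Lemma 6

The hypothesis gives $\ell+\Delta/2\le s\le\ell+\Delta\le1$ and $s\ge\Delta$. Hence $h_i\ge1/2$ for $i\ge2$, while
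$$\frac12-h_1=\frac{s-\ell}{2(s+\ell)}\ge\frac\Delta{8s}\ge\psi^2 .$$
Define $\phi>0$ by $\cosh\phi=3/2-h_1$. Then $\psi\le\phi\le1$ and $\cosh(m\phi)\ge e^4/2\ge16$.

Scaling does not affect angles, so we divide every filter by $\cosh(m\phi)$. Let $G=T_m(X)/\cosh(m\phi)$, and write the $k$-th scaled filter as $\hat G_k=G+\mathcal E_k$. The matrix $G$ fixes $\bar w$. It preserves the $Q$-orthogonal complement of $\bar w$ and has norm at most $1/16$ there. Lemma 4 gives
$$\mathbb E\|\mathcal E_kw\|_Q^2\le4\sigma_k^2\|w\|_L^2,\qquad\sigma_k^2:=\frac{36^2Dm}{n_k\psi^2}.\tag{7}$$
By the choice of $n_k$,
$$\sigma_k^2\le\min\left\{\frac{36^2}{10^9K},\ \frac{2^{K-k}\eta^2}{800}\right\},\qquad\eta^2:=\frac{6400\cdot36^2Dm^2}{N\psi^2}=O\Big(\frac{Ds^2}{N\Delta^2}\Big).\tag{8}$$
Put $\eta_k=\min\{1/16,\,2^{K-k}\eta\}$, so that $\eta_{k-1}\le2\eta_k$.

**Two coupled runs.** The actual run is $w_k=\hat G_kw_{k-1}$. Define a reference run $r_k$ and a remainder $q_k$ by
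$$r_0=\bar w,\qquad r_k=\frac{\hat G_kr_{k-1}}{\pi(\hat G_kr_{k-1})},\qquad q_k=w_k-\pi(w_k)r_k .$$
Then $\pi(r_k)=1$ and $\pi(q_k)=0$. Call step $k$ *good* if
$$\|\mathcal E_kr_{k-1}\|_Q\le\eta_k\|r_{k-1}\|_L\qquad\text{and}\qquad\|\mathcal E_kq_{k-1}\|_Q\le\tfrac1{16}\|q_{k-1}\|_Q .$$
We show below that $r_k$ is well defined as long as the steps are good.

The matrix $\mathcal E_k$ is independent of $w_0$ and of the earlier filters. By (7), (8) and Markov's inequality, the probability that there is a first bad step is at most
$$\sum_k4\sigma_k^2\big(\eta_k^{-2}+256\big)\le\sum_k4\sigma_k^2\big(4^{k-K}\eta^{-2}+512\big)\le0.02 .$$
From now on, suppose that every step is good.

**The reference run.** Let $t_k=\|r_k^\perp\|_Q$. We claim that $t_k\le2\eta_k\sqrt{h_1}$, and in particular $t_k\le1/8$. This holds for $k=0$.

If it holds for $k-1$, then $\|r_{k-1}\|_L\le\sqrt{h_1}+t_{k-1}\le1$, because $h_1\le1/2$. Hence $\pi(\hat G_kr_{k-1})\ge15/16$, and
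$$t_k\le\frac{16}{15}\left(\frac{t_{k-1}}{16}+\eta_k\big(\sqrt{h_1}+t_{k-1}\big)\right)\le\frac2{15}t_{k-1}+\frac{16}{15}\eta_k\sqrt{h_1}\le\frac{24}{15}\eta_k\sqrt{h_1}.$$
This proves the claim. It also shows that $P=\hat G_K\cdots\hat G_1$ satisfies
$$\pi(P\bar w)=\prod_{k=1}^K\pi(\hat G_kr_{k-1})\ge(15/16)^K .$$

**The remainder.** The linear map $w\mapsto w-\pi(w)r_k$ sends $\hat G_kr_{k-1}$ to zero. Apply it to
$$w_k=\pi(w_{k-1})\hat G_kr_{k-1}+\hat G_kq_{k-1}.$$
Since $\pi(Gq_{k-1})=0$, we obtain
$$q_k=Gq_{k-1}+(\mathcal E_kq_{k-1})^\perp-\pi(\mathcal E_kq_{k-1})\,r_k^\perp .$$
Therefore
$$\|q_k\|_Q\le\Big(\frac1{16}+\frac1{16}+\frac1{128}\Big)\|q_{k-1}\|_Q\le\frac17\|q_{k-1}\|_Q .$$
As $q_0=w_0^\perp$, this gives $\|q_K\|_Q\le7^{-K}\|w_0\|_Q$.

**Combining the two runs.** The matrix $P$ is independent of $w_0$. Apply Lemma 11 with $\delta=0.01$, which adds $0.02$ to the failure probability. Since $w_K=Pw_0=\pi(w_K)r_K+q_K$,
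$$\tan_Q(w_K)\le t_K+\frac{\|q_K\|_Q}{|\pi(w_K)|}\le2\eta\sqrt{h_1}+1415\Big(\frac{16}{105}\Big)^K\sqrt{\frac d\mu}.$$
For the first term, use $h_1\le\ell/s$ and (8). For the second, use $16/105\le1/6$, $\mu\ge\gamma\Delta$ and the definition of $K$. It is at most $\sqrt\epsilon/3$. ∎

### D.3 Proof of Theorem 7

Algorithm 3 uses fresh samples. So the conclusions of Proposition 5 and Lemma 6 hold together with probability at least $0.9$. We work on this event.

**Samples.** Algorithm 3 reads $\sum_k2mn_k$ samples. The last summand of $n_k$ contributes at most $\frac N4\sum_k2^{k-K}\le N/2$. Since $K=O(\Lambda)$ and $m=O(\sqrt{s/\Delta})$, the other two summands contribute
$$O\left(\Lambda^2\Big(\frac1\theta\sqrt{\frac s\Delta}+\frac{Ds^2}{\Delta^2}\Big)\right).$$
Using $\Delta\le s\le\ell+\Delta$, this is
$$O\left(\kappa d\Big(\frac{\ell^2}{\Delta^2}+\frac1{\sqrt{\gamma\Delta}}\Big)\Lambda^2\right)\qquad\text{or}\qquad O\left(\frac1\gamma\Big(\frac\ell{\Delta^2}+\frac1\Delta\Big)\Lambda^2\right)$$
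for the two classes respectively. By Proposition 5, the cost of Algorithm 2 obeys the same bounds. For $C$ large enough, these costs add up to at most $N/2$.

**Accuracy.** We have $Ds\le\kappa d(\ell+\Delta)$ for the fourth-moment class and $Ds=4/\gamma$ for the bounded class. For $C$ large enough, the first term in Lemma 6 is therefore at most $\sqrt\epsilon/3$. Hence $\tan_Q^2(w_K)\le4\epsilon/9$, and Lemma 1 gives both conclusions.

**Time and memory.** Each routine keeps a constant number of vectors. A product of a vector with $\hat L$ or $\hat B$ takes $O(d)$ operations. ∎

### D.4 Proof of Corollary 8

The sine of the $B$-angle is a metric on lines. Let $t=\sqrt\epsilon/16$, and run the procedure of Theorem 7 on $O(J)$ consecutive parts of the stream, with accuracy $t^2$. By Hoeffding's inequality, with probability $1-\delta/2$, more than half of the outputs are within distance $t$ of $w^*$.

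Fix two outputs and a $B$-orthonormal basis $(f_i)$ of their span. Each entry $f_i^\top\hat Bf_j$ has second moment at most $\kappa$ for the fourth-moment class, and at most $1/\gamma$ for the bounded class. So a fresh batch of $O(\kappa)$ or $O(1/\gamma)$ samples estimates $\|\cdot\|_B^2$ on this span to relative error $1/2$, with probability $0.9$. The distance between the lines through $w$ and $w'$ is $\min_{\beta\in\mathbb R}\|w-\beta w'\|_B/\|w\|_B$, so it is then estimated within a factor $\sqrt3$.

Use $O(J)$ batches, shared by all pairs. Call a pair *close* if most batches report a distance of at most $4t$. This needs $O(1)$ numbers per pair. By Hoeffding's inequality and a union bound, with probability $1-\delta/2$, every pair within $2t$ is close and every close pair is within $7t$.

Return an output that is close to more than half of the outputs. One exists, and any such output is within $8t=\sqrt\epsilon/2$ of $w^*$. Thus $\tan_B^2\le\epsilon/3$, and Lemma 1 applies. ∎

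## Appendix E. Proofs for Section 5

In this appendix, the distance between two vectors means the sine of the Euclidean angle between their lines. Suppose that the covariance of a view is a multiple of the identity. Alignment $1-\epsilon$ forces an absolute cosine of at least $1-2\epsilon$ in that view, and hence a distance of at most $2\sqrt\epsilon$ from its canonical direction.

### E.1 Proof of Theorem 9

**Gaussian case.** We may assume $\ell>0$. Let $p=d_x=d_y$. For a unit vector $u\in\mathbb R^p$, take $E_{xx}=E_{yy}=I$ and $E_{xy}=\rho_2I+\Delta uu^\top$. Then $u^*=v^*=u$.

The vectors $(x\pm y)/\sqrt2$ are independent, with covariances $(1\pm\rho_2)I\pm\Delta uu^\top$. For two parameters at distance $t$, the Kullback–Leibler divergence of one sample is therefore
$$\frac{\Delta^2t^2}2\left(\frac1{(1-\rho_1)(1-\rho_2)}+\frac1{(1+\rho_1)(1+\rho_2)}\right)\le\frac{\Delta^2t^2}{\ell(\ell+\Delta)} .$$

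Choose at least $e^{cp}$ unit vectors $b_i\in\mathbb R^{p-1}$ with pairwise inner products at most $1/2$. Put $u_i=(\sqrt{1-50\epsilon},\sqrt{50\epsilon}\,b_i)$. Their pairwise distances satisfy $25\epsilon\le t^2\le200\epsilon$. Since $t>4\sqrt\epsilon$, a successful estimate identifies $i$. Fano's inequality gives
$$0.9\,cp\le\frac{200N\epsilon\Delta^2}{\ell(\ell+\Delta)}+\log2,$$
which proves part 1.

**Bounded case.** First let $d_x=d_y=2$. Consider a PSD $2\times2$ matrix $M$ with diagonal entries $m_1,m_2>0$ and off-diagonal entry $M_{12}=\zeta\sqrt{m_1m_2}$. Let $\nu_M$ be the measure that puts mass $(m_1+m_2)(1+\zeta j_1j_2)/4$ on each of the four unit vectors
$$\frac{(j_1\sqrt{m_1},\ j_2\sqrt{m_2})}{\sqrt{m_1+m_2}},\qquad j_1,j_2\in\{\pm1\}.$$
It has total mass $\operatorname{tr}M$, first moment zero, and second moment $M$.

Flipping the sign of $M_{12}$ leaves these four points unchanged. The squared Hellinger distance $\sum(\sqrt\nu-\sqrt{\nu'})^2$ between the two measures is
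$$2(m_1+m_2)\big(1-\sqrt{1-\zeta^2}\big)\le2M_{12}^2\Big(\frac1{m_1}+\frac1{m_2}\Big).\tag{9}$$

Take the two hypotheses $u=(\sqrt{1-9\epsilon},\pm3\sqrt\epsilon)$, whose distance exceeds $4\sqrt\epsilon$. For each, put
$$\mathbf T=\rho_2I+\Delta uu^\top,\qquad M^+=\tfrac\gamma2(I+\mathbf T),\qquad M^-=\tfrac\gamma2(I-\mathbf T).$$
Let the distribution of $(x,y)$ give mass $\nu_{M^+}(x)$ to $(x,x)$, mass $\nu_{M^-}(x)$ to $(x,-x)$, and the remaining mass $1-2\gamma$ to the origin. It is centered and bounded, with $E_{xx}=E_{yy}=\gamma I$ and $E_{xy}=\gamma\mathbf T$.

In higher dimensions, move mass $\gamma/2$ from the origin to each of the $2(d-4)$ remaining signed coordinate vectors of $\mathbb R^d$. This is possible because $\gamma d\le1$. It keeps both auto-covariances equal to $\gamma I$ and adds only zero canonical correlations.

The two hypotheses differ only in the signs of the off-diagonal entries of $M^+$ and $M^-$. These entries have square at most $9\epsilon\gamma^2\Delta^2/4$. Every diagonal entry is at least $\gamma(\ell+9\epsilon\Delta)/2$. By (9), the squared Hellinger distance for one sample is at most
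$$\frac{36\,\epsilon\gamma\Delta^2}{\ell+9\epsilon\Delta}.$$
A successful estimator distinguishes the hypotheses, so the laws of $N$ samples are at total variation distance at least $0.8$. The square of that distance is at most $N$ times the last display. Thus
$$N\ge\frac{0.64\,(\ell+9\epsilon\Delta)}{36\,\epsilon\gamma\Delta^2},$$
which proves part 2. ∎

### E.2 Proof of Proposition 10

For each regression sample, draw an independent $y\sim\mathcal N(0,I_{p+1})$ and set
$$x=\tfrac12(\xi,\ \xi^\top\beta)+\sqrt\gamma\,y .$$
The first summand has covariance $S=\frac14A^\top\Sigma A$, where $A=[I_p\ \ \beta]$. Its kernel is spanned by $(\beta,-1)$. Since $I\preceq AA^\top\preceq2I$, its other eigenvalues lie in $[6\gamma\Delta,1/2]$.

We have $E_{xx}=S+\gamma I$ and $E_{yy}=I$, so Assumption 1 holds. Also $\mathbf T=(I+S/\gamma)^{-1/2}$. Hence $\rho_1=1$ and
$$\rho_2\le(1+6\Delta)^{-1/2}\le1-\Delta,$$
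where the last step uses $\Delta\le1/2$.

The canonical direction of $y$ is $v^*=\pm(\beta,-1)/\sqrt2$. An estimate with alignment at least $1-\epsilon$ has $v$ within distance $2\sqrt\epsilon\le1/5$ of $v^*$. The last coordinate of $v/\|v\|$ is thus bounded away from zero. Rescale $v$ so that this coordinate is $-1$. Its first $p$ coordinates are then within $O(\sqrt\epsilon)$ of $\beta$ in Euclidean norm. ∎
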